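# Selecting the number of factors in heterogeneous panel data models: a logarithmic threshold for polynomial time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study panel regressions with unit-specific slopes, a diverging number of predictors and a bounded number of latent factors. Call the smallest mean squared error caused by dropping a factor the *margin*. Suppose that $N=T$, that the number of predictors is polylogarithmic, that the errors are independent with bounded fourth moments, and that the factor component has bounded mean square. An exactly minimized information criterion then finds the number of factors even at margins that decay as a small power of $T$. We show that, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), polynomial-time procedures need a margin of order $1/\log T$ in the worst case. An explicit algorithm attains this order. The lower bound holds for two versus three strong factors, with Gaussian errors, in panels that satisfy the identification condition of Ando and Bai (2018) with an inverse polylogarithmic constant. With at most two factors there is no logarithmic barrier. Under the randomized Exponential Time Hypothesis, every polynomial-time fit with a bounded number of factors also has worst-case loss at least an inverse power of $\log T$, while the least squares loss decays polynomially.

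**Key words:** computational lower bound, endogeneity, heterogeneous coefficients, information criterion, interactive effects, number of factors

## 1 Introduction

Panel regressions with latent factors are commonly fitted by penalized least squares, and the number of factors is then chosen by an information criterion. We consider the model

$$
y_i=\mu_i+\varepsilon_i,\qquad \mu_i=X_i\beta_i+F_0\lambda_i,\qquad i=1,\dots,N. \tag{1}
$$

Here $y_i\in\mathbb R^T$, the predictor matrix $X_i$ has at most $m$ columns, $F_0=(f_1,\dots,f_T)'$ is $T\times r$, and $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is $N\times r$. The predictors may be related to the factors in any way.

Ando and Bai (2018) proposed a panel information criterion (PIC) for this model and gave conditions for its consistency and efficiency as $m$ diverges. Their results use an identification condition, Assumption A5, and concern global minimizers of a nonconvex objective. Two improvements are desirable. One is to let the constant in A5 tend to zero, as it must in the usual model of endogenous predictors when $m\to\infty$ (Remark 2). The other is to replace the global minimizer by an estimator that can provably be computed. This paper asks how far the two improvements can be made together.

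The answer depends on the margin $\Delta$, the mean squared distance from $\mu$ to the model with $r-1$ factors. For strong factors, $\Delta$ is at least a fixed multiple of the constant in A5. The table summarizes our results on selecting $r$, under Assumptions 1 and 2 below, when $N=T$ and $m$ is at most a sufficiently large fixed power of $\log T$.

| Procedure | Margin |
|---|---|
| PIC, suitably tuned and exactly minimized | $T^{-1/2+\eta}$ suffices, for any $\eta>0$ |
| Polynomial time, $r\le2$ | $T^{-1/8+\eta}$ suffices, for any $\eta>0$ |
| Polynomial time, $r\le r_{\max}$ with $r_{\max}\ge3$ | order $1/\log T$ suffices, and is necessary under Gap-ETH |

Our main contribution is the last line, and in particular its lower bound. The hard panels have strong factors and Gaussian errors. Each unit's predictors are orthogonal and all of them are relevant, so the difficulty does not come from variable selection. We also show that the oracle loss used to define efficiency is out of reach of polynomial-time fits of the model. All our lower bounds are worst-case over designs and conditional on standard complexity hypotheses.

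Information criteria for factor models go back to Bai and Ng (2002). Least squares with interactive effects was analyzed by Bai (2009), and with heterogeneous slopes by Song (2013) and Ando and Bai (2015). Moon and Weidner (2018) and Chernozhukov et al. (2018) avoid nonconvexity through nuclear norm penalties, under restricted strong convexity conditions. In sparse regression, Zhang et al. (2014) found a computational gap governed by the restricted eigenvalue, which plays a role like that of A5 here.

The closest lower bounds concern matrices with missing entries, which correspond to (1) with time dummies as predictors. See Gillis and Glineur (2011), Hardt et al. (2014), and Chawin and Haviv (2025). Guruswami et al. (2026) use pseudo-moment matrices to separate rank one from large rank in a linear space of matrices, and we borrow this device. To our knowledge, these results neither enforce a quantitative identification condition such as A5 on both sides of the reduction, nor locate the mean squared error at which a fixed-rank problem becomes tractable. We do both.

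**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\sigma_k$ for the $k$-th largest singular value. $P_A$ is the projection on the span of $A$, $M_A=I-P_A$, and $M_i=M_{X_i}$. In distances, a matrix stands for its column span. The letters $c,C$ denote positive constants that may change between statements.

Section 2 sets out the assumptions and procedures. Sections 3 and 4 treat consistency and efficiency. Section 5 constructs the hard panels, and Section 6 concludes. The appendix contains the proofs.

## 2 The panel data model

### 2.1 Assumptions

The predictors, factors and loadings are treated as fixed. The constants $B$ and $r_{\max}$ are known and do not depend on $N$ or $T$. We take $m\ge1$.

**Assumption 1: Errors.** The $\varepsilon_{it}$ are independent, with mean zero and $E\varepsilon_{it}^4\le B$.

**Assumption 2: Factor component.** We have $r\le r_{\max}$, $\operatorname{rank}\Lambda=r$, and $\|F_0\Lambda'\|^2\le BNT$.

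A *$k$-factor fit* is a collection $\hat\mu_i=X_i\hat\beta_i+\hat F\hat\lambda_i$ with $\hat F$ of size $T\times k$. Its loss is
$$L(\hat\mu)=\frac1{NT}\sum_i\|\hat\mu_i-\mu_i\|^2 .$$
The margin is the infimum of the loss over fits with too few factors:

$$
\Delta=\inf_{F\in\mathbb R^{T\times(r-1)}}\frac1{NT}\sum_i\|M_{[X_i,F]}\mu_i\|^2, \tag{2}
$$

with $\Delta=\infty$ if $r=0$. Let $\nu=\min_i\lambda_{\min}(X_i'M_{F_0}X_i/T)$. Let $\kappa$ be the largest number such that

$$
\frac1N\sum_i\|M_{[X_i,F]}H\lambda_i\|^2\ge\kappa\|M_FH\|^2 \tag{3}
$$

for all $T\times r$ matrices $H$ and $F$, with $F$ of full rank. Finally, put $\xi=\sqrt{m/T}+1/N$.

The lower bounds hold on a much smaller class of panels.

**Assumption 3: Regular panels.** Assumptions 1 and 2 hold, and:

1. $N=T$, and the errors are standard normal.
2. The eigenvalues of $F_0'F_0/T$ and $\Lambda'\Lambda/N$ lie in $[1/B,B]$. Also $T^{-1}\sum_t\|f_t\|^4\le B$ and $\|\lambda_i\|\le B$.
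3. Each $X_i'X_i/T$ is diagonal with entries in $[1,4]$, and every slope lies in $[1,B]$.

**Remark 1.** For regular panels, $\nu$ is the smallest eigenvalue in Assumption A4 of Ando and Bai (2018). The quadratic form of the matrix in their A5, evaluated at $\operatorname{vec}H$, is
$$\frac1N\sum_i\big(\|P_FH\lambda_i\|^2+\|M_{[X_i,F]}H\lambda_i\|^2\big).$$
Since $\kappa\le\lambda_{\min}(\Lambda'\Lambda/N)$, the infimum over $F$ of its smallest eigenvalue is exactly $\kappa$. Moreover, for $T\ge 2r$,

$$
\Delta\ge\kappa\,\lambda_{\min}(F_0'F_0/T). \tag{4}
$$

To see this, append to a full-rank $F$ in (2) a column orthogonal to $F$ and $F_0$, and take $H=F_0$ in (3).

**Remark 2.** Vanishing margins arise in standard designs. As in Pesaran (2006), let $X_i=F_0\Gamma_i+V_i$, where $V_i$ has uncorrelated centered entries of bounded variance. Suppose that $\Gamma_i\Gamma_i'\succeq cmI_r$ and that the loadings are bounded. Then
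$$M_i\mu_i=-M_iV_i\Gamma_i'(\Gamma_i\Gamma_i')^{-1}\lambda_i,$$
so $\Delta=O_p(1/m)$. For strong factors, (4) gives $\kappa=O_p(1/m)$ as well. We do not claim that this particular design is hard. It shows that a general theory with many endogenous predictors cannot hold $\kappa$ fixed.

### 2.2 Computational hypotheses

The following hypotheses refer to randomized algorithms with error probability at most $1/3$, applied to 3-CNF formulas with $n_c$ clauses. Each implies the next.

- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $c_0,\omega_0>0$, no algorithm with running time $O(2^{c_0n_c})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\omega_0n_c$ clauses.
- **ETH** (Impagliazzo et al., 2001). For some $c_0>0$, no algorithm with running time $O(2^{c_0n_c})$ decides satisfiability.
- **NP $\not\subseteq$ BPP.** No polynomial-time algorithm decides satisfiability.

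In the lower bounds, a procedure is a randomized machine that may read as many digits of the data as its running time allows. In the upper bounds, we count least squares, singular value decomposition and semidefinite programming as polynomial-time operations, as is customary.

### 2.3 Estimation procedures

The criterion of Ando and Bai (2018) is

$$
\mathrm{PIC}(k,\tau)=\frac{\mathrm{RSS}(k,\tau)}{NT}+\frac{\sigma^2a_{NT}}{NT}\sum_im_{i,\tau}+\sigma^2kh_{NT},\qquad 0\le k\le r_{\max}.
$$

It is evaluated at the $k$-factor fit that minimizes $\mathrm{RSS}+T\sum_{i,j}p_\tau(|\beta_{ij}|)$. Here $p_\tau$ is the SCAD penalty, which satisfies $0\le p_\tau\le C\tau^2$. The count $m_{i,\tau}$ is the number of nonzero slopes of unit $i$, and $\sigma^2>0$ is a fixed scale. Since the infimum need not be attained, we allow any fit whose objective is within $1$ of it.

Our procedure takes a tolerance $\delta\in(0,1]$.

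**Selection algorithm**

*Step 1.* Put $n_0=\min\{N,\lceil\sqrt{T/m}\,\rceil\}$ and divide the units into batches of between $n_0$ and $2n_0$ units. For each batch, let $Y$ be its response matrix and $Z$ the span of all its predictors. Add $P_ZY$ to the best rank-$r_{\max}$ approximation of $M_ZY$. Call the resulting columns $\tilde\mu_i$, and set $u_i=M_i\tilde\mu_i/\sqrt T$.

*Step 2.* Accept $k=0$ if $N^{-1}\sum_i\|u_i\|^2\le\delta/2$.

*Step 3.* For $k=1,\dots,r_{\max}$, put $\alpha=\delta/(32k)$ and $L_k=\lceil64k^2B/\delta\rceil$. Run $\lceil\log NT\rceil(4k)^{L_k}$ independent trials. A trial starts at $G=0\in\mathbb R^{T\times k}$ and repeats the following at most $L_k$ times.

- Compute $J_i=\min_\lambda\{\|u_i-M_iG\lambda\|^2+\alpha\|\lambda\|^2\}$, its minimizer $\hat\lambda_i$, and $v_i=u_i-M_iG\hat\lambda_i$.
- If $N^{-1}\sum_iJ_i\le\delta/2$, accept $k$ and end the trial.
- Otherwise, draw $i$ with probability proportional to $J_i$. Add $\pm\sqrt{\alpha/(kJ_i)}\,v_i$ to one column of $G$, choosing the sign and the column uniformly.

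*Step 4.* Return the smallest accepted $k$ as $\hat r$, together with the $\hat r$-factor fit $\hat\mu_i=P_{X_i}\tilde\mu_i+\sqrt TM_iG\hat\lambda_i$. The last term is absent if $\hat r=0$. If nothing is accepted, the output is arbitrary.

Step 3 combines a perceptron-type potential argument with the guess-and-update idea of Bădoiu et al. (2002). Each guess has only $2k$ possible values, which is what gives the sharp running time.

## 3 Main result 1: the threshold for consistent selection

A selector is *consistent on a class* if its largest error probability over the class tends to zero as the panel grows. We first record what is possible when computation is free.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $\xi\to0$, and that $\tau$ ranges over a nonempty subset of $[0,\tau_{\max}]$. If*
$$\xi+m(\tau_{\max}^2+a_{NT}/T)=o(h_{NT})\quad\text{and}\quad h_{NT}=o(\Delta),$$
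*then PIC selects $k=r$ with probability tending to one.*

For example, let $N=T$, $m\le T^\eta$ and $\Delta\ge T^{-\eta}$ with $\eta<1/4$. One may then take $a_{NT}=\log T$, $h_{NT}=T^{-1/4}$ and $\tau=T^{-1/3}$. These choices also meet the tuning conditions of Ando and Bai (2018, Theorem 1). Thus PIC is consistent for $r$ on each of the following classes, with $\eta<1/4$ in (c).

**Theorem 1.** *There are absolute constants $B,C$ for which the following statements hold for regular panels with $r\in\{2,3\}$.*

*(a) Under Gap-ETH there is $c>0$ such that, for every $b\ge1$, no selector with running time $O(T^b)$ is consistent on the class*
$$\Delta\ge\frac{c}{b\log T},\qquad m\le(\log T)^C,\qquad\kappa,\nu\ge(\log T)^{-C}.$$

*(b) Under ETH, no polynomial-time selector is consistent on the class*
$$\nu\ge1/B,\qquad m\le(\log T)^C,\qquad\kappa,\Delta\ge(\log T)^{-C}.$$

*(c) If NP $\not\subseteq$ BPP, the conclusion of (b) holds with $T^\eta$ in place of $(\log T)^C$, for every $\eta>0$.*

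In (b) and (c), each unit's regression would be well conditioned if the factors were observed. Among the eigenvalue conditions in A1–A5 of Ando and Bai (2018), only that of A5 is allowed to decay.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\delta=\delta_{NT}\in(0,1]$ be given, with $\xi=o(\delta)$.*

*(a) The algorithm of Section 2.3 runs in time $e^{C/\delta}(NT)^{O(1)}$, where $C$ depends only on $B$ and $r_{\max}$. With probability tending to one, uniformly, $\hat r\le r$ and $L(\hat\mu)<\delta$. In particular, $\hat r$ is consistent on the class $\Delta\ge\delta$.*

*(b) If $r_{\max}=2$ and $\xi^{1/4}=o(\delta)$, some polynomial-time selector is consistent on the class $\Delta\ge\delta$.*

**Remark 3.** At margin $c/(b\log T)$, Theorem 2(a) uses time $T^{O(b)}$, and Theorem 1(a) excludes time $O(T^b)$. Under Gap-ETH, the order of the exponent is therefore determined as well. In particular, if $\delta\log T\to0$ and $r_{\max}\ge3$, no polynomial-time selector is consistent on the class $\Delta\ge\delta$. By Theorem 2(b), two versus three factors is the first case in which this happens.

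## 4 Main result 2: a limit on efficiency

Ando and Bai (2018) call a selection rule efficient if its loss is asymptotic to the smallest loss over $(k,\tau)$. Suppose that Assumptions 1 and 2 hold, $\xi\to0$, and the candidates include $(r,0)$. This oracle loss is then $O_p(\xi)$, as shown in Appendix A.1. The next result compares it with what can be computed.

**Theorem 3.** *Fix $r_{\max}\ge2$. There are constants $B,C$, depending only on $r_{\max}$, for which the following holds. Consider any estimator that outputs the parameters of a fit with at most $r_{\max}$ factors.*

*(a) Assume ETH, and let the estimator run in polynomial time. There is a sequence of regular panels with*
$$r=2,\qquad \nu\ge1/B,\qquad m\le(\log T)^C,\qquad\kappa\ge(\log T)^{-C},$$
*along which $P\{L(\hat\mu)\ge(\log T)^{-C}\}\to1$. If only NP $\not\subseteq$ BPP is assumed, the same holds with $T^\eta$ in place of $(\log T)^C$, for every $\eta>0$.*

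*(b) Assume Gap-ETH, let $r_{\max}=2$, and let the running time be $O(T^b)$ with $b\ge1$. There is a sequence of two-factor panels in the class of Theorem 1(a) along which $P\{L(\hat\mu)\ge c/(b\log T)\}\to1$.*

Under ETH, the ratio of the loss to the oracle loss is therefore at least $T^{1/2-o(1)}$ along the sequence in (a). By Theorem 2(a), a loss of $O(1/\log T)$ is attainable in polynomial time on these classes, so the order in (b) is sharp.

**Remark 4.** Theorem 3 does not contradict the efficiency theorem of Ando and Bai, which concerns exact minimizers. The restriction to fits of model (1) is also needed. The estimate $\tilde\mu$ of Step 1 has loss $O_p(\xi)$, but it does not supply a bounded set of factors common to all units.

## 5 Construction of the hard panels

Fix $R\ge3$. From a 3-CNF formula we build a panel that always has a representation with $R$ factors. Whether two factors suffice depends on the formula.

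### 5.1 A system of equations

Give each clause three variables for its literals and two slack variables, so that there are $n=5n_c$ variables. Let $\mathcal S\subset\mathbb R^n$ be the affine space defined by two kinds of equations:

- The five variables of each clause sum to $1$.
- Occurrences of the same propositional variable are equal or opposite, according to their signs.

The formula is satisfiable exactly when $\mathcal S$ meets $\{\pm1\}^n$. The space $\mathcal S$ is never empty, since the literals can be set to $0$ and the slacks to $1/2$. Let $\omega$ be the smallest fraction of clauses falsified by an assignment.

We next use the isolation lemma of Valiant and Vazirani (1986). It provides an efficiently sampled set of at most $n+1$ parity equations that retains exactly one point of any given nonempty subset of $\{\pm1\}^n$, with probability at least $1/(8n)$. Encode each parity by a chain of gates and fix its output. A gate with inputs $z_1,z_2$, output $z_3$ and carry $z_4$ is the equation $z_1+z_2-z_3-2z_4=1$. For signs $z_1,z_2$, it determines the signs $z_3,z_4$.

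Together with the equations of $\mathcal S$, this gives a system $\mathcal E$ in $O(n^2)$ variables. Every equation has an integer constant term, and integer coefficients whose absolute values sum to at most $5$. We analyze two cases.

- **Case U.** The formula is unsatisfiable, so $\mathcal E$ has no solution in signs.
- **Case S.** The system $\mathcal E$ has exactly one solution $z^*$ in signs.

### 5.2 Predictor spaces

Put $d=R+3$ and $s=\lceil\sqrt n\,\rceil$. Polynomials in the variables of $\mathcal E$ are reduced by $z_j^2=1$, and we write $\chi_A=\prod_{j\in A}z_j$. Let $\chi(z)\in\mathbb R^K$ list the monomials of degree at most $8d$, and let $\bar\chi(z)\in\mathbb R^{\bar K}$ list those of degree at most $4d$.

Identify $\phi\in\mathbb R^K$ with a linear functional on the polynomials of degree at most $8d$. Define

$$
\mathcal U=\{\phi:\ \phi(PQ)=0\text{ for every equation }Q=0\text{ of }\mathcal E\text{ and every }P\text{ of degree}<8d\}.
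$$

We work in the orthogonal sum $V=V_1\oplus V_2\oplus\mathbb R^R$. The space $V_1=\mathbb R^2\oplus\mathbb R^n\oplus\mathbb R^n$ has coordinates $(a_1,a_2;p;q)$, and $V_2=\mathbb R^K\oplus\mathbb R^{\bar K}$. For $x\in\mathbb R^n$, define the vectors of $V_1$

$$
\psi_1(x)=(1,0;\,x/s;\,\mathbf 1/s),\qquad\psi_2(x)=(0,1;\,-\mathbf 1/s;\,-x/s).
$$

Applying these to the first $n$ variables of $z$, define the vectors of $V_1\oplus V_2$

$$
\Psi_1(z)=\psi_1(z)\oplus(\chi(z)/K,\,0),\qquad\Psi_2(z)=\psi_2(z)\oplus(0,\,\bar\chi(z)/K).
$$

Each unit has a type $\iota$ and a label $g\in\{\pm e_1,\dots,\pm e_R\}\subset\mathbb R^R$. These determine its predictor space $\mathcal X_{\iota,g}\subset V$.

**Types $1,\dots,n+3$.** Define the affine subspaces of $V_1$

$$
\mathcal A_1=\psi_1(\mathcal S),\qquad\mathcal A_2=\psi_2(\mathbb R^n),\qquad\mathcal A_3=\{a_1=a_2=1,\ p+q=0\},
$$
$$
\mathcal A_{3+j}=\{a_1=1,\ p_j=q_j=0\},\qquad j=1,\dots,n,
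$$

and put $\mathcal X_{\iota,g}=\operatorname{span}\{y-g:y\in\mathcal A_\iota+V_2\}$. We call $4,\dots,n+3$ the *variable types*. They will produce the sharp margin.

**Moment types.** Let $\mathcal L$ consist of all sums of at most $(d+1)^2$ monomials of degree at most $4d$, with repetitions allowed. For $\ell\in\mathcal L$, put

$$
x_{\ell,g}(\phi)=\phi\big(\Psi_1+K^{-2}\ell\,\Psi_2-g\big),\qquad\mathcal X_{\ell,g}=x_{\ell,g}(\mathcal U),
$$

where $\phi$ is applied to each coordinate. These types will enforce A5.

In Case S, let $F_*=(\Psi_1(z^*),\Psi_2(z^*))$ and assign the following loadings.

| Type $\iota$ | $1$ | $2$ | $3$ | $3+j$ | $\ell$ |
|---|---|---|---|---|---|
| $\lambda_\iota'$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(1,z_j^*)$ | $(1,K^{-2}\ell(z^*))$ |

Then, for every type and label,

$$
F_*\lambda_\iota-g\in\mathcal X_{\iota,g}. \tag{5}
$$

For a variable type this uses $(z_j^*)^2=1$. For a moment type, take $\phi$ to be evaluation at $z^*$.

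### 5.3 The panel

The *full design* gives equal shares of the units to five families: type 1, type 2, type 3, the variable types, and the moment types. The *reduced design* omits the variable types. Within a family, all pairs $(\iota,g)$ have equal shares. We round so that every pair keeps at least half of its share.

Let $N=T$ be a power of two. Form $W$ from $\dim V$ columns of a Hadamard matrix of order $T$, multiplying each column by an independent random sign. Then $W/\sqrt T$ is an isometry from $V$ into $\mathbb R^T$. For unit $i$, choose a rational orthogonal basis of $\mathcal X_{\iota,g}$ with squared lengths in $[1,4]$, and let $X_i$ be its image under $W$. Generate

$$
y_i=b_0X_i\mathbf 1+Wg+\varepsilon_i, \tag{6}
$$

where $b_0$ is a sufficiently large constant and the errors are standard normal.

In Case U, we read (6) as model (1) with $F_0=W(e_1,\dots,e_R)$ and $\lambda_i=g$. In Case S, relation (5) lets us read it as model (1) with $F_0=WF_*$ and $\lambda_i=\lambda_\iota$. Generating the data does not require knowing which case holds.

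**Proposition 2.** *There are $B,C,c>0$, depending only on $R$, such that the following holds for large $n$ and $T\ge n^C$. Either design is constructed in time polynomial in $T$ and has $m\le n^C$. Moreover:*

*(i) In Case U, the panel is regular with $r=R$. In Case S, it is regular with $r=2$, with probability at least $9/10$ over the signs in $W$.*

*(ii) In both cases, $\nu\ge c/n$ for the full design and $\nu\ge c$ for the reduced design.*

*(iii) In both cases, $\kappa,\Delta\ge n^{-C}$.*

*(iv) In Case S, $\Delta\ge c$. In Case U with $R=3$ and the full design, $\Delta\ge c\,\omega/n$.*

**Remark 5.** The proofs of (i), (ii) and (iv) remain valid when $V_2$ and the moment types are deleted. Then $m\le2n+3$. So, if the requirement on $\kappa$ is dropped, Theorem 1(a) holds with $m=O(b\log T)$ and a margin of at least a constant times $1/m$, the order that appears in Remark 2.

## 6 Conclusion

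Exact minimization of a panel information criterion tolerates polynomially small margins. Under Gap-ETH, and in the worst case, polynomial-time selection tolerates margins of order $1/\log T$ and no smaller, once three factors are allowed. Guarantees below this threshold must use more about the predictors than the conditions considered here. The threshold is sharp in terms of $\Delta$. In terms of the constant $\kappa$ of A5, our results place it between $(\log T)^{-C}$ and $(\log T)^{-1}$, and the exact power remains open.

## Appendix A: Upper bounds

### A.1 The noise, and proof of Proposition 1

Let $\varepsilon$ be the $T\times N$ error matrix. For a batch $b$ of Step 1, let $\varepsilon_{(b)}$ be its error matrix and $Z_b$ its predictor span. Define

$$
\zeta=\frac1{NT}\sum_b\Big(\|P_{Z_b}\varepsilon_{(b)}\|^2+8r_{\max}\|\varepsilon_{(b)}\|_{\rm op}^2\Big).
$$

**Lemma 1.** *Under Assumptions 1 and 2 with $m\le T$, we have $E\zeta\le C\xi$ and $L(\tilde\mu)\le\zeta$. Every fit with at most $r_{\max}$ factors satisfies*

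$$
(\mathrm{RSS}-\|\varepsilon\|^2)/(NT)\ge L(\hat\mu)/2-2\zeta. \tag{7}
$$

*Proof.* Since $\dim Z_b\le2n_0m$, we have $E\|P_{Z_b}\varepsilon_i\|^2\le Cn_0m$. The matrix $\varepsilon_{(b)}'\varepsilon_{(b)}$ has a diagonal mean of spectral norm at most $CT$, and each of its entries has variance at most $CT$. Hence
$$E\|\varepsilon_{(b)}\|_{\rm op}^2\le C(T+n_0\sqrt T)\le CT.$$
There are at most $N/n_0$ batches, so $E\zeta\le C(n_0m/T+1/n_0)\le C\xi$.

The matrix $M_{Z_b}\mu_{(b)}$ has rank at most $r_{\max}$. Its estimate in Step 1 differs from it by a matrix of rank at most $2r_{\max}$ and spectral norm at most $2\|\varepsilon_{(b)}\|_{\rm op}$. This gives $L(\tilde\mu)\le\zeta$.

For $D=\hat\mu-\mu$, each $M_{Z_b}D_{(b)}$ has rank at most $2r_{\max}$. Split each batch along $Z_b$ and its complement, and apply the Cauchy–Schwarz inequality. This gives $|\langle\varepsilon,D\rangle|\le\sqrt{NT\zeta}\,\|D\|$. Now (7) follows from $\mathrm{RSS}-\|\varepsilon\|^2=\|D\|^2-2\langle\varepsilon,D\rangle$. ∎

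*Proof of Proposition 1.* Comparison with the true parameters gives

$$
\mathrm{RSS}(r,\tau)\le\|\varepsilon\|^2+CNTm\tau^2+1. \tag{8}
$$

Subtract $\|\varepsilon\|^2/(NT)+\sigma^2rh_{NT}$ from the criterion. At $k=r$, the result is at most $o(h_{NT})$. By (7), it is at least $\sigma^2h_{NT}-2\zeta$ for $k>r$, and at least $\Delta/2-2\zeta-\sigma^2rh_{NT}$ for $k<r$. These bounds are uniform in $\tau$, and $\zeta=o_p(h_{NT})$. ∎

At $\tau=0$, (7) and (8) give $L(\hat\mu)\le4\zeta+2/(NT)=O_p(\xi)$, as claimed in Section 4.

### A.2 Proof of Theorem 2

Normalize $\Lambda'\Lambda/N=I_r$ and put $G_0=F_0/\sqrt T$, so that $\|G_0\|^2\le B$. By Lemma 1,

$$
u_i=M_iG_0\lambda_i+e_i,\qquad N^{-1}\sum_i\|e_i\|^2\le\zeta.
$$

Work on the event $\zeta\le\delta/32$, whose probability tends to one uniformly. Any accepted fit then satisfies

$$
L(\hat\mu)\le\big(\sqrt{\delta/2}+\sqrt\zeta\,\big)^2\le25\delta/32. \tag{9}
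$$

So no $k<r$ is accepted when $\Delta\ge\delta$. If $r=0$, Step 2 accepts. It remains to treat $r\ge1$.

*Part (a).* Let $k=r$. The first-order condition for $\hat\lambda_i$ is $G'v_i=\alpha\hat\lambda_i$, and hence $J_i=v_i'u_i$. Put $w_i=\|e_i\|^2+\alpha\|\lambda_i\|^2$. Then

$$
v_i'(G_0-G)\lambda_i=J_i-v_i'e_i-\alpha\hat\lambda_i'\lambda_i\ge J_i-\sqrt{J_iw_i}.
$$

The mean of the $w_i$ is at most $\delta/16$. Whenever an update is made, the mean of the $J_i$ exceeds $\delta/2$. The sampled unit therefore has $J_i\ge4w_i$ with probability at least $1/2$.

For such a unit, the last display is at least $J_i/2$. This is positive, so $\lambda_i\ne0$, and it is at least $\sqrt{\alpha J_i}\,\|\lambda_i\|$. Some coordinate of $(G_0-G)'v_i$ therefore has absolute value at least $\sqrt{\alpha J_i/k}$. Since $\|v_i\|^2\le J_i$, the update with that column and the matching sign lowers $\|G-G_0\|^2$ by at least
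$$2\alpha/k-\alpha/k=\delta/(32k^2).$$

Thus every update makes this much progress with conditional probability at least $1/(4k)$. A run of $L_k$ such updates is impossible, because $\|G_0\|^2\le B$. So each trial accepts with probability at least $(4k)^{-L_k}$, and all trials fail with probability at most $1/(NT)$. The running time follows from $L_k=O(1/\delta)$.

*Part (b).* We replace Step 3 by a semidefinite program with Gaussian rounding, in the manner of Goemans and Williamson (1995). Put $\rho=\xi^{1/4}$. Ignoring units with $u_i=0$, let $\bar u_i=u_i/\|u_i\|$ and $\Pi_i=M_i-\bar u_i\bar u_i'$. Minimize, to within $\rho$, the convex function

$$
\mathcal Q(\Sigma)=\frac1N\sum_i\|u_i\|^2\Big\{\rho^{-3}\operatorname{tr}(\Pi_i\Sigma)+(1-\bar u_i'\Sigma\bar u_i/\rho)_+\Big\}
$$

over $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le B$. Draw $G\sim N(0,\Sigma)$ and regress each $u_i$ on $M_iG$. Accept $k=1$ if the mean squared residual norm is at most $\delta/2$. If neither $0$ nor $1$ is accepted, return $2$. By (9), it suffices to show that $k=1$ is accepted when $r=1$.

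Evaluate $\mathcal Q$ at $G_0G_0'$. The product $\|u_i\|\|\Pi_iG_0\|$ is the area spanned by $u_i$ and $M_iG_0$, so it is at most $\sqrt B\|e_i\|$. The second term in braces is nonzero only if $(\bar u_i'G_0)^2<\rho$, in which case $\|u_i\|^2\le2\rho\lambda_i^2+2\|e_i\|^2$. Hence
$$\mathcal Q(G_0G_0')\le B\zeta/\rho^3+2\rho+2\zeta=O_p(\rho).$$

After rounding, the squared residual norm of unit $i$ is at most

$$
\|u_i\|^2\big(1\{(\bar u_i'G)^2\le\rho^3\}+\rho^{-3}\|\Pi_iG\|^2\big).
$$

The indicator has mean at most $2\rho$ if $\bar u_i'\Sigma\bar u_i\ge\rho/2$. Otherwise it is at most $2(1-\bar u_i'\Sigma\bar u_i/\rho)_+$. The conditional expectation of the mean squared residual norm is therefore at most
$$2\mathcal Q(\Sigma)+2\rho(2B+2\zeta)=O_p(\rho)=o_p(\delta).$$
Markov's inequality completes the proof. ∎

## Appendix B: Lower bounds

Constants in this appendix depend only on $R$ unless stated otherwise, and $n$ is large. We write $A\gtrsim A'$ if $A\ge n^{-C}A'$ for such a constant $C$. The quantities $K$, $|\mathcal L|$ and $\dim V$ are at most $n^C$. We identify $V$ with its image in $\mathbb R^T$ under $W/\sqrt T$. Competing factors may lie anywhere in $\mathbb R^T$.

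### B.1 The variable types

**Lemma 2.** *Let $\bar F\subset V_1$ be a subspace of dimension at most two, and put $D_\iota=\operatorname{dist}(\mathcal A_\iota,\bar F)$. Then*

$$
\max(D_1,D_2,D_3)\ge c\sqrt\omega\qquad\text{or}\qquad\frac1n\sum_{j=1}^n\min(D_{3+j},1)^2\ge\frac{c\,\omega}n.
$$

*Proof.* For $x\in\mathcal S$, put $d_j=\min(\big||x_j|-1\big|,1)$. Round $x$ to signs, breaking ties consistently across occurrences of each propositional variable. In a falsified clause, the five rounded values sum to at most $-1$, while the original values sum to $1$. The five $d_j^2$ therefore sum to at least $4/5$. Hence

$$
n^{-1}\sum_jd_j^2\ge4\omega/25. \tag{10}
$$

Suppose that $\theta=\max(D_1,D_2,D_3)<c\sqrt\omega$, with $c$ small. Choose $x\in\mathcal S$, $\tilde x\in\mathbb R^n$ and $v_1,v_2,v_3\in\bar F$ within $\theta$ of $\psi_1(x)$, $\psi_2(\tilde x)$ and $\mathcal A_3$, respectively. The coordinates $(a_1,a_2)$ show that $v_1,v_2$ form a basis of $\bar F$, and that $v_3=t_1v_1+t_2v_2$ with $t_1,t_2=1+O(\theta)$. Since $p+q=0$ on $\mathcal A_3$,

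$$
\|t_1(x+\mathbf 1)-t_2(\tilde x+\mathbf 1)\|=O(\theta s).
$$

Let $A_j$ be the $2\times2$ matrix whose columns are the $(p_j,q_j)$ coordinates of $sv_1$ and $sv_2$. It follows that

$$
\left\|A_j-\begin{pmatrix}x_j&-1\\1&-x_j\end{pmatrix}\right\|\le C\theta(1+|x_j|)+\eta_j,\qquad\sum_j\eta_j^2\le C\theta^2n,
$$

for some $\eta_j\ge0$. The displayed matrix has singular values $|x_j\pm1|$. Use $1+|x_j|\le2+\big||x_j|-1\big|$ and $C\theta\le1/2$, and absorb $2C\theta$ into $\eta_j$. This gives $\sigma_2(A_j)\ge d_j/2-\eta_j$.

Now consider $(v_1,v_2)w$ for $w\in\mathbb R^2$. If $\|w\|\le1/4$, its coordinate $a_1$ is at most $1/2$, so its distance from $\mathcal A_{3+j}$ is at least $1/2$. Otherwise that distance is at least $\sigma_2(A_j)/(4s)$. Therefore
$$\min(D_{3+j},1)\ge(d_j/2-\eta_j)_+/(4s).$$
By (10), the root mean square of these numbers is at least $(\sqrt\omega/5-C\theta)/(4s)$, which proves the lemma. ∎

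### B.2 The moment types

Put $\mathcal V=\mathcal U$ in Case U, and $\mathcal V=\{\phi\in\mathcal U:\phi(1)=0\}$ in Case S. Let $\Omega(\phi)$ be the $\bar K\times\bar K$ matrix with entries $\phi(\chi_A\chi_{A'})$, for $|A|,|A'|\le4d$.

The next lemma is a quantitative real version of the pseudo-moment rank bounds used by Guruswami et al. (2026). Its first case rests on their observation that one moment fills many entries of the matrix.

**Lemma 3.** *For every $\phi\in\mathcal V$, we have $\sigma_{2d}(\Omega(\phi))\gtrsim\|\phi\|$.*

*Proof.* Let $\phi\ne0$, and choose $A$ to maximize $|\phi(\chi_A)|(4d)^{-|A|}$. Scale $\phi$ so that $|\phi(\chi_A)|=1$. Then $\|\phi\|\le C\sqrt K$, so it suffices to prove $\sigma_{2d}\ge c$.

*Suppose that $|A|\ge2d$.* Partition $A=A_1\cup A_2$ with $2d\le|A_1|\le4d+1$ and $|A_2|\le4d-1$. Choose distinct $j_1,\dots,j_{2d}\in A_1$. Consider the submatrix with rows $A_1\setminus\{j_k\}$ and columns $A_2\cup\{j_l\}$. Its diagonal entries equal $\phi(\chi_A)$. Its other entries are $\phi(\chi_{A\setminus\{j_k,j_l\}})$, which have absolute value at most $(4d)^{-2}$. Its smallest singular value is therefore at least $1/2$.

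*Suppose that $|A|<2d$.* A *conjunction* is a product of factors $(1\pm z_j)/2$ in distinct variables. Call it *empty* if it vanishes at every sign solution of $\mathcal E$.

In Case U, $\chi_A$ is a signed sum of $2^{|A|}$ empty conjunctions. In Case S, $\chi_A-\chi_A(z^*)$ is a combination of $2^{|A|-1}$ empty conjunctions with coefficients $\pm2$, and $\phi(1)=0$. In either case, some empty conjunction $\pi$ of degree less than $2d$ has $|\phi(\pi)|\ge2^{-2d}$.

We claim that any empty conjunction $\pi$ of degree less than $4d$, with $\phi(\pi)\ne0$, can be split. The numbers $x_j=\phi(\pi z_j)/\phi(\pi)$ solve $\mathcal E$. Suppose that all of them were at distance less than $1/5$ from $\{\pm1\}$. By integrality and the bound on the coefficients, rounding would give a sign solution. It would have $\pi=1$, because $x_j$ already takes the prescribed value for each variable of $\pi$. This contradicts emptiness. Hence some $j$ has $|1\pm x_j|\ge1/5$ for both signs. The two empty conjunctions $\pi(1\pm z_j)/2$ then have $\phi$-values of size at least $|\phi(\pi)|/10$.

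After $2d-1$ splits, we have conjunctions $\pi_1,\dots,\pi_{2d}$ of degree at most $4d$, with $\pi_k\pi_l=0$ for $k\ne l$ and $|\phi(\pi_k)|\ge c$. Let $Q$ hold their coefficient vectors, each of norm at most one. Since $\pi_k^2=\pi_k$, the matrix $Q'\Omega(\phi)Q$ is diagonal with entries $\phi(\pi_k)$. The bound follows. ∎

The next argument is a quantitative form of a classical one for locally linearly dependent operators. See Brešar and Šemrl (1999).

**Lemma 4.** *Let $S\subset\mathbb R^T$ be a subspace whose projection on $V_2$ has dimension at most $d$. There are two elements $\ell\in\mathcal L$, differing by a nonzero integer constant, each of which satisfies*

$$
\operatorname{dist}\big(v,x_{\ell,g}(\mathcal V)\big)\gtrsim\|v\|\qquad\text{for all }v\in S\text{ and all }g.
$$

*Proof.* Project $S$ on $\mathbb R^K$ and then on $\mathcal V$. Call the image $\Phi$, and choose an orthonormal basis $\phi_1,\dots,\phi_k$ of it. Let $S_2$ be the projection of $S$ on $\mathbb R^{\bar K}$. Both spaces have dimension at most $d$. Identify polynomials with their coefficient vectors, and put

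$$
A_j=M_{S_2}\Omega(\phi_j),\qquad w_j(\ell)=A_1\ell\wedge\dots\wedge A_j\ell,\qquad w_0=1.
$$

Thus $\|w_j(\ell)\|$ is the volume spanned by $A_1\ell,\dots,A_j\ell$. We use the following interpolation fact. If a vector polynomial of degree at most $d$ has a coefficient of norm $\gtrsim1$, then among any $d+1$ points of $\{0,\dots,d+1\}$ there is one at which its value has norm $\gtrsim1$.

We show by induction that, for $j\le k$, some sum $\ell$ of at most $jd$ monomials has $\|w_j(\ell)\|\gtrsim1$. For $j=0$, take $\ell=0$. Suppose that the claim holds for some $j<k$, and let $Z=\operatorname{span}(A_1\ell,\dots,A_j\ell)$. Subtract from $A_{j+1}$ a combination of $A_1,\dots,A_j$ to obtain a matrix $A$ with $A\ell\perp Z$. This does not change the function $w_{j+1}$. Also, $A=M_{S_2}\Omega(\phi)$ for some $\phi\in\mathcal V$ with $\|\phi\|\ge1$.

Since $\dim(S_2+Z)<2d$, Lemma 3 gives a monomial $\chi_0$ with $\operatorname{dist}(A\chi_0,Z)\gtrsim1$. Consider the polynomial $t\mapsto w_{j+1}(\ell+t\chi_0)$. Its constant coefficient has norm $\|w_j(\ell)\|\|A\ell\|$. Its linear coefficient has norm at least

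$$
\|w_j(\ell)\|\operatorname{dist}(A\chi_0,Z)-n^C\|A\ell\|.
$$

One of these two quantities is $\gtrsim1$. Interpolation at $t=0,\dots,d$ completes the induction. There are at most $d$ steps, so all exponents depend only on $R$.

Next apply interpolation to $t\mapsto w_k(\ell+t)$. At least two values $t\in\{0,\dots,d+1\}$ give a volume $\gtrsim1$. These supply the two elements of $\mathcal L$. Write $\ell$ for either one. The vectors $A_j\ell$ have norm at most $n^C$, so the volume bound gives
$$\|M_{S_2}\Omega(\phi)\ell\|\gtrsim\|\phi\|\qquad\text{for }\phi\in\Phi.$$

For a general $\phi\in\mathcal V$, decompose $\phi$ along $\Phi$ and its complement. Since $\phi\mapsto\Omega(\phi)\ell$ has norm at most $n^C$, we obtain

$$
\operatorname{dist}(\phi,\Phi)+\|M_{S_2}\Omega(\phi)\ell\|\gtrsim\|\phi\|.
$$

The $V_2$ component of $x_{\ell,g}(\phi)$ is $(K^{-1}\phi,\,K^{-3}\Omega(\phi)\ell)$. Hence
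$$\operatorname{dist}(x_{\ell,g}(\phi),S)\gtrsim\|\phi\|\gtrsim\|x_{\ell,g}(\phi)\|.$$
The smallest angle between two subspaces is symmetric in them, which gives the lemma. ∎

### B.3 Proof of Proposition 2

There are at most $n^C$ predictor spaces, each with a rational description of size at most $n^C$. Exact elimination and Gram–Schmidt orthogonalization, followed by scaling by powers of two, give the required bases in polynomial time.

*Part (i).* In Case U, $F_0'F_0/T=I_R$ and $\|f_t\|^2=R$. Each label has a constant share, and all slopes equal $b_0$. So the panel is regular.

In Case S, $I\preceq F_*'F_*\preceq8I$. The loadings are bounded, and types 1 and 2 give $\Lambda'\Lambda/N\succeq cI$. The vector in (5) has bounded norm, so it has bounded coordinates in our basis. All slopes therefore lie in $[1,2b_0]$ when $b_0$ is large. Each row of $W$ is a uniform sign vector, so $E\|f_t\|^4\le3\|F_*\|^4$. Markov's inequality gives the fourth-moment bound with probability at least $9/10$.

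*Part (ii).* We bound the angle between $\mathcal X_{\iota,g}$ and the true factor space. Every $x\in\mathcal X_{\iota,g}$ has the form $y-tg$, where $y\in V_1\oplus V_2$ has $a_1=t$ or $a_2=t$. In Case U, this gives $\operatorname{dist}(x,\mathbb R^R)^2\ge\|x\|^2/2$.

In Case S, write $x=t(F_*\lambda_\iota-g)+x_0$, with $x_0\in\mathcal X^0=\mathcal X_{\iota,g}\cap(V_1\oplus V_2)$. Then
$$\operatorname{dist}(x,F_*)^2=t^2+\operatorname{dist}(x_0,F_*)^2,\qquad \|x\|\le C|t|+\|x_0\|.$$
It therefore suffices to bound the angle between $\mathcal X^0$ and $F_*$. The vector $F_*w$ has $(a_1,a_2)=w$ and norm at most $3\|w\|$.

- For types 1–3, $a_1=a_2=0$ on $\mathcal X^0$, so the angle is bounded below by a constant.
- For a moment type, $x_0$ has $a_1=0$ and $|a_2|\le(d+1)^2\|x_0\|/K$. The same conclusion follows for large $n$.
- For type $3+j$, $a_1=p_j=0$ on $\mathcal X^0$. Hence $\operatorname{dist}(F_*w,\mathcal X^0)^2\ge w_1^2+(z_j^*w_1-w_2)^2/s^2\ge c\|w\|^2/n$.

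*Part (iii).* By (4), it suffices to bound $\kappa$. Fix $F$ and $H$ as in (3). Every pair $(\ell,g)$ has a share $\gtrsim1$ of the units.

In Case U, let $h$ be column $k$ of $H$. Apply Lemma 4 to $S=\operatorname{span}(F,h)$, which has dimension at most $R+1$. For some $\ell$,
$$\operatorname{dist}(h,F+\mathcal X_{\ell,e_k})\gtrsim\operatorname{dist}(h,F).$$
Units with label $e_k$ have $H\lambda_i=h$. Summing squares over $k$ gives $\kappa\gtrsim1$.

In Case S, apply Lemma 4 to $S=\operatorname{span}(F,H,F_*,\mathbb R^R)$, whose projection on $V_2$ has dimension at most $6\le d$. For either resulting $\ell$, put $h=H\lambda_\ell$ and $v_g=F_*\lambda_\ell-g\in S$. Since $\mathcal X_{\ell,g}=\mathbb Rv_g+x_{\ell,g}(\mathcal V)$,

$$
\operatorname{dist}(h,F+\mathcal X_{\ell,g})\gtrsim\operatorname{dist}(h,F+\mathbb Rv_g).
$$

The matrix
$$\sum_gv_gv_g'=2R(F_*\lambda_\ell)(F_*\lambda_\ell)'+2P_{\mathbb R^R}$$
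has $R+1\ge4$ eigenvalues of at least $2$. The space $\operatorname{span}(F,h)$ has dimension at most three. So some $v_g$ is at distance at least $R^{-1/2}$ from it. Computing the area spanned by $M_Fh$ and $M_Fv_g$ in two ways gives

$$
\operatorname{dist}(h,F+\mathbb Rv_g)\operatorname{dist}(v_g,F)=\operatorname{dist}(h,F)\operatorname{dist}(v_g,F+\mathbb Rh).
$$

Since $\|v_g\|\le C$, we conclude that $\operatorname{dist}(h,F+\mathcal X_{\ell,g})\gtrsim\|M_FH\lambda_\ell\|$ for this $g$. The two loadings $\lambda_\ell$ are bounded, and their determinant is at least $K^{-2}$ in absolute value. Together they control $\|M_FH\|$, so $\kappa\gtrsim1$.

*Part (iv).* The contribution of a unit to (2) is the squared distance between $g+\mathcal X_{\iota,g}$ and $F$. Orthogonal projections can only reduce it.

In Case S, project on the coordinates $a_1,a_2,e_1,e_2$. The affine spaces of the pairs $(1,e_1)$ and $(2,e_2)$ become
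$$\{(t,0,1-t,0)\}\quad\text{and}\quad\{(0,t,0,1-t)\}.$$
Points of these two lines are orthogonal and have squared norm at least $1/2$. Their squared distances from a line through the origin therefore sum to at least $1/2$. Both pairs have constant shares, so $\Delta\ge c$.

In Case U with $R=3$, the projection of a two-dimensional $F$ on $\mathbb R^3$ lies in a plane. Some label $g=e_k$ is at distance at least $1/\sqrt3$ from that plane. Let $\bar F$ be the projection of $F$ on $V_1$, and define $D_\iota$ as in Lemma 2.

For $\iota\le n+3$, a point of $g+\mathcal X_{\iota,g}$ has $\mathbb R^3$ component $(1-t)g$ for some $t$. If $t\ne0$, its $V_1$ component lies in $t\mathcal A_\iota$. Its squared distance from $F$ is thus at least

$$
(1-t)^2/3+t^2D_\iota^2\ge\min(D_\iota,1)^2/12.
$$

With this label, types 1–3 have constant shares, and each variable type has a share of at least $c/n$. Lemma 2 gives $\Delta\ge c\,\omega/n$. ∎

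### B.4 Proof of Theorem 1

Take $R=3$, and let $C_2$ be the exponent in Proposition 2. Suppose that a consistent selector runs in time $O(T^b)$. We stop it at its time bound on every input.

Given a formula, draw the system $\mathcal E$ independently $24n$ times. For each draw, generate $n$ panels with independent signs and errors, and run the selector on each. Declare the formula satisfiable if, for some draw, a majority of the outputs equal $2$. Gaussian variables can be simulated to the required number of digits, with negligible total variation error, in time polynomial in that number. For $T\ge n^{C_2}$, the total running time is at most $T^{C_1b}$, with $C_1$ absolute.

Suppose that the regular panels of Cases U and S lie in the class on which the selector is consistent. For an unsatisfiable formula, every draw is in Case U. For a satisfiable formula, some draw is in Case S with probability at least $1-e^{-3}$. In either case, each run is correct with probability at least $9/10-o(1)$, so each majority errs with probability $e^{-\Omega(n)}$. The decision is therefore correct with probability at least $2/3$ for large $n$. It remains to choose $T$.

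For (a), use the full design, and set $T=2^{\lceil\gamma n\rceil}$ with $\gamma=c_0/(10C_1b)$. The running time is $O(2^{c_0n_c})$. Formulas with $\omega\ge\omega_0$ give

$$
\Delta\ge\frac{c\,\omega_0}n\ge\frac{c'}{b\log T},
$$

where $c'$ depends on $c_0$ and $\omega_0$ but not on $b$. Case S gives a constant margin. For large $n$, the quantities $m$, $1/\kappa$ and $1/\nu$ are at most $(\log T)^{C_2+1}$. The panels thus lie in the stated class, contradicting Gap-ETH.

For (b), use the reduced design and the same choice of $T$, with $c_0$ taken from ETH. Parts (ii) and (iii) of Proposition 2 place the panels in the stated class without any condition on $\omega$. This contradicts ETH.

For (c), we may assume $\eta\le1$. Use the reduced design, with $T$ the smallest power of two exceeding $n^{C_2/\eta}$. The decision procedure then runs in time polynomial in $n$, contradicting NP $\not\subseteq$ BPP. ∎

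### B.5 Proof of Theorem 3

Take $R=r_{\max}+1$. Use the reduced design for (a) and the full design for (b). Choose $T$ as in Appendix B.4, with $C_1$ large enough to cover the repetitions below. Let $\delta_T$ be the loss threshold in the statement. By Proposition 2, there is an explicit rational number $\delta_n^*$, of the form $n^{-C_2}$ or $c/n$, such that $\Delta\ge\delta_n^*\ge\delta_T$ in Case U. For (b), this uses $\omega\ge\omega_0$.

Suppose that the asserted sequence does not exist. Then, for all large $T$, every two-factor panel in the class has $P\{L(\hat\mu)<\delta_T\}>1/T$. The reduction knows the mean in (6), so it can compute the loss of any returned fit. Repeat the entire construction $30nT$ times. Declare the formula satisfiable if some fit has loss below $\delta_n^*$.

In Case U this never happens, because every returned fit has fewer than $R$ factors. For a satisfiable formula, each repetition succeeds with probability at least
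$$\frac1{8n}\cdot\frac9{10}\cdot\frac1T.$$
Some repetition therefore succeeds with probability greater than $2/3$. The running time contradicts the relevant hypothesis, as in Appendix B.4. ∎
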